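# Superposition and Weight Decay Force Compositional Structure in Every Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence in the data is known to determine the interaction decomposition of the final embedding of a softmax model. We show that weight decay propagates this structure to all earlier layers, provided that many weak factors share each dimension. In a deep ReLU network with a freely learned input embedding, every layer of every global minimizer is then close to an affine image of the true logits. The main tool is a sharp inequality: at any depth and width, no network with 1-Lipschitz activations can produce a Gaussian vector with smaller weights than a linear network. We also show that the assumption on the factors cannot be dropped. In a basic example, linear codes stop being optimal when the depth is of the order of the logarithm of the number of factors per dimension.

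## 1 Introduction

Much work on interpretability relies on the observation that neural networks combine concepts additively. Word analogies form parallelograms [15], and hidden states can be read and edited with linear maps [16].

For the last layer, this has a mathematical explanation. Trager et al. [24] proved that conditional independence relations in a softmax model correspond to the vanishing of *interaction components* of its final embeddings, as seen through the softmax. They note that their result does not reach intermediate layers and does not account for regularization. A recent survey [14] observes that the strongest empirical evidence concerns precisely these layers. It lists as an open problem why linear representations arise for some models and data and not for others.

Fitting the data cannot be the whole answer, because later layers can decode any injective code of a finite set of inputs. A natural guess is that additive codes are the cheapest ones. However, the standard cost, weight decay, is known to favor nonlinear codes of low dimension in deep networks [11, 22].

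This paper identifies a regime in which the guess is correct. Suppose that the logits depend on many weak factors, far more than their dimension, and that each factor interacts with few others. Then the logits are nearly Gaussian. We prove that Gaussian vectors admit no cheaper nonlinear code, and that every nearly cheapest code is nearly linear. It follows that the correspondence of [24] holds approximately in *every* layer of a network trained to optimality with small weight decay, although the network is never shown the factors. With too few factors per dimension, the conclusion is false.

## 2 Related work

Most explanations of linear structure concern the embeddings next to the output. This includes [13, 19, 24], the robust identifiability bounds of [17], and the results on compositional generalization in [25]. Wang, Johnston and Fusi [26] show that concept directions are parallel in the last hidden layer at global minimizers. Yang, Saxe and Latham [27] solve the training dynamics of such directions for two concepts in deep linear networks, and extend the analysis to two-layer nonlinear networks.

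Our setting is the *deep unconstrained features model*, with biases and soft labels. For hard labels and ReLU activations, the global minimizers were determined for two layers [23] and for two classes [21]. With more layers and classes, low-rank nonlinear solutions beat the expected collapsed ones [22]. For regression, the one-layer model is solved in [1]. Collapse in earlier layers is observed in [20], which notes that its optimality for several targets is unknown.

For linear networks, the minimal weight norm is a Schatten quasi-norm [5]. For nonlinear networks, Jacot [11, 12] bounds it through the Jacobian of the represented function and derives a bottleneck structure at large depth. In our problem the input code is free, so no Jacobian is prescribed. We instead bound the weight norm by the *distribution* of the output. We are not aware of an earlier bound of this kind that is sharp at every depth.

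The proof borrows several ideas from information theory: Gaussian rate–distortion theory [4], successive refinement [8], the information-theoretic view of stochastic localization [6], and single-crossing comparisons of estimation errors [10]. The auxiliary central limit theorem follows the method of Bonis [3]; see [9] for related bounds under local dependence.

## 3 Preliminaries

Let $x=(x_1,\dots,x_k)$ be uniform on a finite product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$. Let $P(y|x)>0$ be a conditional distribution on a finite set $\mathcal Y$. Its *centered logits* are the vectors $t(x)\in\mathbb R^{\mathcal Y}$ given by

$$t(x)_y=\log P(y|x)-\frac1{|\mathcal Y|}\sum_{y'}\log P(y'|x).$$

We write $\Sigma=\operatorname{Cov}(t)$ and $d=\operatorname{rank}\Sigma\ge1$. For a random vector $w$, we set $\operatorname{Var}w=\mathbb E|w-\mathbb Ew|^2$.

Every embedding $w$ of $\mathcal X$ has a unique *interaction decomposition* $w=\sum_{I\subset[k]}w_I$, where $w_I$ depends only on $x_I$ and has mean zero in each variable $x_i$ with $i\in I$. The decomposition commutes with linear maps, and $\mathbb E\,w_Iw_J^\top=0$ for $I\ne J$.

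Given a graph $\mathcal G$ on $[k]$, we call a set $I$ *forbidden* if it contains two distinct non-adjacent vertices. We say that $P$ is *Markov for $\mathcal G$* if any two non-adjacent factors $i,j$ are conditionally independent in the sense of [24]. That is, $P(y|x)$ is the product of a function not involving $x_i$, a function not involving $x_j$, and a function not involving $y$. By [24, Proposition 5], this is equivalent to

$$t_I=0\quad\text{for every forbidden } I. \tag{1}$$

A *network* of depth $L\ge2$ consists of an arbitrary embedding $h_0=h_0(x)$, followed by

$$z_l=W_lh_{l-1}+b_l\quad(1\le l\le L),\qquad h_l=\sigma_l(z_l)\quad(1\le l<L).$$

Its output is $f=z_L$. The embedding may be viewed as a lookup table or as the output of an expressive backbone. It has no built-in knowledge of the factors. The *cost* of the network is

$$R=\mathbb E|h_0|^2+\sum_{l=1}^L\|W_l\|_F^2.$$

For $K\ge1$, the network is *$K$-bounded* if $\|\operatorname{Cov}h_0\|\le K$ and $\|W_l\|^2\le K$ for all $l$, in operator norm.

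Finally, write $t=\mathbb Et+US\tilde t$, where $U$ has $d$ orthonormal columns, $S$ is positive diagonal, and $\tilde t$ has mean zero and identity covariance. The *reference network* is the linear network with $h_0=S^{1/(L+1)}\tilde t$, with $W_l=S^{1/(L+1)}$ for $l<L$, and with $W_L=US^{1/(L+1)}$ and $b_L=\mathbb Et$. It outputs $t$ at cost

$$R^*=(L+1)\operatorname{tr}\Sigma^{1/(L+1)},$$

and it is $K$-bounded if $\|\Sigma\|\le K$. Since $\mathcal X$ is finite, a ReLU network of widths at least $d$ can imitate it at the same cost, using large biases.

## 4 The cost of a Gaussian vector

In this section, $h_0$ and $t$ are arbitrary square-integrable random vectors on a common probability space. We write $\mathcal W$ for the quadratic Wasserstein distance between the laws of two random vectors.

**Theorem 1.** *Let $T$ be Gaussian, with covariance $\Sigma$ of rank $d$. Consider a network of any widths whose activations $\sigma_l$ are arbitrary 1-Lipschitz maps between Euclidean spaces. If $f$ has the law of $T$, then*

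$$R\ \ge\ R^*=(L+1)\operatorname{tr}\Sigma^{1/(L+1)}.$$

*If equality holds, then every $h_l$ is almost surely an affine function of $f$.*

*More generally, if $\omega=\mathcal W(f,T)$ and the nonzero eigenvalues of $\Sigma$ are at least $1/K$, then*

$$R\ \ge\ R^*-\min\Big\{C\omega\sqrt{\operatorname{tr}\Sigma},\ \ (L+1)\,d\,(\omega^2/d)^{1/(L+1)}\Big\}, \tag{2}$$

*where $C$ depends only on $L$ and $K$.*

The reference network shows that the first inequality is sharp for every $\Sigma$ and $L$. For comparison, multiplying the Lipschitz constants of the layers gives only $R\ge(L+1)(\operatorname{tr}\Sigma)^{1/(L+1)}$. When $\Sigma=I_d$, this is smaller by a factor $d^{L/(L+1)}$.

To prove the theorem, we observe each layer through Gaussian noise along the singular directions of the next weight matrix. Together, these observations form a lossy description of the output, so they must carry at least the information required by rate–distortion theory. We do this at a continuum of noise levels. For a suitable choice of levels, a direction with squared singular value $\mu$ accounts for at most $\mu$ of the integrated requirement, which equals $R^*$.

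The equality case is stable. Call an activation *regular* if it acts coordinatewise and all its difference quotients lie in $[-\frac12,1]$. Examples are ReLU, leaky ReLU, $\tanh$, and GELU divided by its Lipschitz constant.

**Theorem 2.** *Let $t$ have covariance $\Sigma$ of rank $d$, with nonzero eigenvalues in $[1/K,K]$. Let $T$ be Gaussian with the same mean and covariance, and let $0<\varepsilon\le1$. Suppose that a network with regular activations satisfies*

$$\mathcal W(t,T)^2\le\varepsilon^2d,\qquad \mathbb E|f-t|^2\le\varepsilon^2d,\qquad R\le R^*+\varepsilon d.$$

*Suppose also that $\varepsilon d\le K$, or that the network is $K$-bounded. Then for each $0\le l<L$, there is a matrix $B_l$ such that*

$$\operatorname{Var}(h_l-B_lt)\le C\sqrt\varepsilon\,d,\qquad \operatorname{Var}(t-A_lh_l)\le C\varepsilon d,$$

*where $A_l=W_L\cdots W_{l+1}$ and $\|A_l\|\le C$. The constant $C$ depends only on $L$ and $K$.*

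## 5 Main results

We now return to discrete factors. We measure the strength of a single factor by

$$\beta=\max\{|t(x)-t(x')|:\ x,x'\text{ differ in one coordinate}\},\qquad \varepsilon=\beta\log(2+1/\beta).$$

Suppose that the nonzero eigenvalues of $\Sigma$ are of order one. The Efron–Stein inequality gives $\operatorname{tr}\Sigma\le k\beta^2/2$, so $\beta$ can be small only if $k\gg d$. This is what we mean by *superposition*. Unlike in [7], the factors are not assumed to be sparse. When all single-factor changes have comparable effects, and each factor interacts with boundedly many others, $\beta$ is of order $\sqrt{d/k}$.

**Lemma 3.** *Let $P$ be Markov for a graph of maximum degree $D$, and let the nonzero eigenvalues of $\Sigma$ lie in $[1/K,K]$. If $T$ is Gaussian with the mean and covariance of $t$, then $\mathcal W(t,T)\le C\varepsilon\sqrt d$, where $C$ depends only on $D$ and $K$.*

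Our main result concerns training with cross-entropy and weight decay. Up to an additive constant, the objective is

$$\mathbb E\,\mathrm{KL}\big(P(\cdot|x)\,\|\,\operatorname{softmax}f(x)\big)+\lambda R. \tag{3}$$

**Theorem 4.** *Let $P$ be as in Lemma 3. Minimize (3) over ReLU networks of depth $L$ and any widths at least $d$, in either of the following settings:*

*(a) $\varepsilon\le1/d$, and the minimization is unconstrained;*

*(b) $\varepsilon$ is arbitrary, and the minimization is over $K$-bounded networks.*

*For all sufficiently small $\lambda>0$, every global minimizer has the following property. For each layer $0\le l<L$, there are matrices $A_l,B_l$ with $\|A_l\|\le C$ such that*

$$\sum_{I\ \mathrm{forbidden}}\mathbb E|h_{l,I}|^2\ \le\ \operatorname{Var}(h_l-B_lt)\ \le\ C\sqrt\varepsilon\,\operatorname{Var}h_l \tag{4}$$

*and*

$$\operatorname{Var}(t-A_lh_l)\le C\varepsilon\operatorname{Var}t. \tag{5}$$

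*The constant $C$ depends only on $L,K,D$. It does not depend on $k$, $d$, $|\mathcal Y|$ or the widths.*

Inequality (4) says that interactions absent from the data are nearly absent from every layer. Inequality (5) gives the reverse implication. For any family $\mathcal S$ of nonempty subsets of $[k]$, it yields

$$\sum_{I\in\mathcal S}\mathbb E|t_I|^2\le C\sum_{I\in\mathcal S}\mathbb E|h_{l,I}|^2+C\varepsilon\operatorname{Var}t.$$

When $\beta$ is of order $\sqrt{d/k}$, setting (a) requires $k\gtrsim d^3\log^2(2d)$. In setting (b), the errors are small as soon as $k/d$ is a large constant.

The proof uses only that the value of (3) is at most $\lambda(R^*+\varepsilon d)$, so it applies to any training run that reaches this value. It also covers any regular activation with derivative one at some point, when the widths are large enough in terms of $P$ and $\lambda$. Indeed, one can spread each coordinate of the reference network over $n$ neurons biased at that point, with weights scaled by $n^{-1/2}$. This preserves the cost, and the output tends to $t$ as $n\to\infty$.

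We next show that superposition is needed, in an amount that grows with the depth. Let $x\in\{\pm1\}^{md}$ consist of $d$ blocks of $m$ factors. Let $t=U\tilde t$, where $\tilde t_j$ is the sum of block $j$ divided by $\sqrt m$, and $U$ is an isometry onto the centered vectors of $\mathbb R^{d+1}$. All factors are conditionally independent, $\beta=2/\sqrt m$, and $R^*=(L+1)d$.

**Proposition 5.** *For this distribution, the following hold.*

1. *Every ReLU network with $f=t$ has $R\ge\big(1-(C\varepsilon^2)^{1/(L+1)}\big)R^*$, where $C$ is an absolute constant.*
2. *If $g\le d$ is a positive integer and $L+1\ge9g\log_2(m+1)$, then some 2-bounded ReLU network has $f=t$ and $R\le4R^*/g$.*
3. *There is $c=c(L,K)>0$ such that every $K$-bounded ReLU network with $R\le\frac45R^*$ and $\mathbb E|f-t|^2\le cd$ has a layer with*
$$\sum_{|I|\ge2}\mathbb E|h_{l,I}|^2\ge c\operatorname{Var}h_l>0.$$

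The ratio of the optimal cost to $R^*$ therefore tends to one when $L=o(\log m)$. It tends to zero when $d\to\infty$ and $L/\log(m+1)\to\infty$.

Moreover, take $d\ge5$, $K\ge2$, $L+1\ge45\log_2(m+1)$, and sufficiently large widths. By parts 2 and 3, for small $\lambda$ every minimizer in setting (b) has a layer with a fixed fraction of its variance in forbidden interactions. This fraction does not depend on $d$. Thus Theorem 4 needs many factors *per dimension*, and a large total number is not enough.

## 6 Examples and discussion

**Example 6 (Analogies).** Let $\mathcal G$ have no edges, and split the factors into two groups, so that $x=(a,b)$. If $(a',b')$ is an independent copy, then (4) gives

$$\mathbb E\big|h_l(a,b)-h_l(a',b)-h_l(a,b')+h_l(a',b')\big|^2\le4C\sqrt\varepsilon\operatorname{Var}h_l.$$

When each group carries a fixed share of the variance, these four points form an approximate parallelogram in every layer. This includes the lookup table $h_0$, in which they are unrelated parameters. The error is relative to the whole layer, so it does not control parallelograms whose sides change only one weak factor.

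**Example 7 (Concept vectors).** The first-order component $h_{l,i}=\mathbb E[h_l|x_i]-\mathbb Eh_l$ is the usual difference-of-means vector for factor $i$. By (5),

$$\sum_i\mathbb E|t_i-A_lh_{l,i}|^2\le C\varepsilon\operatorname{Var}t.$$

Hence a single bounded linear map sends the concept vectors of layer $l$ to their effects on the logits, with small total error.

**Example 8 (Regression).** Let $t$ be Gaussian, with nonzero eigenvalues in $[1/K,K]$. Train a ReLU network of widths at least $d$ on $\mathbb E|f-t|^2+\lambda R$, where $\lambda\le c/d^2$ and $c=c(L,K)$ is small. Letting the biases grow shows that the infimum is at most $\lambda R^*$. Any network within $\lambda^{3/2}d$ of the infimum satisfies Theorem 2 with $\varepsilon=C\sqrt\lambda$, so

$$\operatorname{Var}(h_l-B_lt)\le C\lambda^{1/4}d\qquad\text{for all } l.$$

For Gaussian targets, this shows that approximate collapse of every layer onto a $d$-dimensional image of the targets, a phenomenon studied empirically in [20], is forced by optimality.

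## 7 Conclusions

We have shown that conditional independence, superposition and weight decay together force compositional structure in all layers of a deep nonlinear network. Superposition makes the logits nearly Gaussian, and the cheapest codes for a Gaussian vector are linear.

The results have several limitations. They describe minimizers and near-minimizers, and do not show that gradient descent finds them. They assume a free input embedding and a feed-forward architecture, so residual connections and attention are not covered. Theorem 4 assumes well-conditioned logits, and its range of $\lambda$ depends on $P$. Finally, its constant grows faster than exponentially in $L$. Proposition 5 locates the transition in cost at $L\asymp\log(k/d)$, but we have not shown that the representations remain linear all the way up to that depth.

## References

[1] G. Andriopoulos et al. The prevalence of neural collapse in neural multivariate regression. arXiv:2409.04180, 2024.

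[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 2020.

[4] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[5] Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

[6] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

[7] N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.

[8] W. Equitz and T. Cover. Successive refinement of information. *IEEE Trans. Inform. Theory* 37, 1991.

[9] X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307, 2022.

[10] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2011.

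[11] A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.

[12] A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. arXiv:2305.19008, 2023.

[13] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam and V. Veitch. On the origins of linear representations in large language models. arXiv:2403.03867, 2024.

[14] S. Lee, M. Canby, I. Cho and J. Hockenmaier. A survey on the linear representation hypothesis. arXiv:2609.22695, 2026.

[15] T. Mikolov, I. Sutskever, K. Chen, G. Corrado and J. Dean. Distributed representations of words and phrases and their compositionality. NeurIPS, 2013.

[16] N. Nanda, A. Lee and M. Wattenberg. Emergent linear representations in world models of self-supervised sequence models. arXiv:2309.00941, 2023.

[17] B. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

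[18] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[19] K. Park, Y. J. Choe and V. Veitch. The linear representation hypothesis and the geometry of large language models. arXiv:2311.03658, 2023.

[20] A. Rangamani and A. Unal. Deep neural regression collapse. arXiv:2603.23805, 2026.

[21] P. Súkeník, M. Mondelli and C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. arXiv:2305.13165, 2023.

[22] P. Súkeník, C. Lampert and M. Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? arXiv:2405.14468, 2024.

[23] T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. arXiv:2202.08087, 2022.

[24] M. Trager, A. Achille, P. Perera, L. Zancato and S. Soatto. Compositional structures in neural embeddings and interaction decompositions. arXiv:2407.08934, 2024.

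[25] A. Uselis, A. Dittadi and S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264, 2026.

[26] B. Wang, W. J. Johnston and S. Fusi. A mathematical theory for understanding when abstract representations emerge in neural networks. Preprint, 2025.

[27] W. Yang, A. Saxe and P. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.

## A Proofs

### A.1 Three lemmas

Unmarked integrals are over $\tau\in(0,\infty)$. Let $\psi(r)=r$ for $0\le r\le1$ and $\psi(r)=1+\log r$ for $r\ge1$. For $l\ge1$, set

$$\kappa_l=\frac l{l+1},\qquad \bar\alpha_l(\tau)=(\kappa_l/\tau)^{l+1}.$$

Splitting the integrals at $\tau=\kappa_lp$ gives

$$\int\psi(\bar\alpha_lp^{l+1})=(l+1)p,\qquad \int\min(1,\bar\alpha_lp^{l+1})=p. \tag{6}$$

The sequence $\kappa_l^{l+1}$ increases from $1/4$ to $1/e$. Hence, for $l\ge2$, we have $\bar\alpha_l/\bar\alpha_{l-1}=r_l/\tau$ with $1<r_l<2$.

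We first replace these functions by bounded ones.

**Lemma 9.** *There are positive, bounded, integrable, nonincreasing functions $\alpha_1,\dots,\alpha_L$, depending only on $L$ and $K$, with the following properties. Write $\Psi_l(s)=\int\psi(\alpha_ls)$.*

1. *$\alpha_l=\bar\alpha_l$ on $[1,\infty)$, and $\alpha_l/\alpha_{l-1}$ is nonincreasing for $l\ge2$.*
2. *$\Psi_l(p^{l+1})\le(l+1)p$ for all $p\ge0$. If $p\ge1/K$, both identities in (6) hold for $\alpha_l$.*
3. *$\Psi_l(\mu s)\le\Psi_{l-1}(s)+\mu$ for $l\ge2$ and all $\mu,s\ge0$.*

*Proof.* Set $\tau_L=1/(2K)$ and $\tau_{l-1}=\tau_l/(12(l+1)^2)$. Put $\bar\alpha_0=1$. Obtain $\rho_l$ from the decreasing function $\bar\alpha_l/\bar\alpha_{l-1}$ by replacing it on $(0,\tau_l)$ with its geometric mean over that interval. Then $\rho_l$ is bounded and nonincreasing, and $\rho_l\le er_l/\tau_l\le6/\tau_l$ for $l\ge2$. Define $\alpha_l=\rho_1\cdots\rho_l$. It equals $\bar\alpha_l$ on $[\tau_l,\infty)$, and property 1 follows.

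By construction, $\int_0^u\log(\alpha_l/\bar\alpha_l)\le0$ for all $u$, with equality at $u=\tau_l$. Convexity of $u\mapsto\psi(e^u)$ gives

$$\psi(\alpha_ls)-\psi(\bar\alpha_ls)\le\min(1,\alpha_ls)\log(\alpha_l/\bar\alpha_l).$$

The factor $\min(1,\alpha_ls)$ is nonnegative and nonincreasing, so it is a mixture of indicators of intervals $(0,u)$. The right side therefore has nonpositive integral, which proves the inequality in property 2. If $p\ge2\tau_l$, then $\alpha_lp^{l+1}$ and $\bar\alpha_lp^{l+1}$ are both at least one on $(0,\tau_l)$. Thus (6) holds for $\alpha_l$ whenever $p\ge2\tau_l$.

For property 3, there are three cases.

- If $s\ge(2\tau_{l-1})^l$, then $\Psi_{l-1}(s)=ls^{1/l}$. The claim follows from $(l+1)(\mu s)^{1/(l+1)}\le ls^{1/l}+\mu$.
- If $\mu\le\tau_l/6$, then $\mu\alpha_l\le\alpha_{l-1}$, so $\Psi_l(\mu s)\le\Psi_{l-1}(s)$.
- Otherwise, $(l+1)^{l+1}s\le(\tau_l/6)^l\le\mu^l$, so $\Psi_l(\mu s)\le(l+1)(\mu s)^{1/(l+1)}\le\mu$. ∎

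The next lemma is the central estimate. It treats one direction, with squared singular value $\mu$ and current estimation error $v$, observed with precision $\gamma$. Fix $\Lambda\ge1$. Let $\chi=1$ on $(0,\Lambda)$ and $\chi=\frac12$ on $[\Lambda,\infty)$, and put

$$F_l=\chi\log(1+\gamma v)+\frac{\mu\alpha_lv}{1+\gamma v},\qquad Q(\nu)=\nu-\tfrac12(\nu/8-\Lambda)_+.$$

**Lemma 10.** *Let $\mu\ge0$. In each case below there is a bounded nonincreasing function $\gamma\ge0$, vanishing for $\tau\ge\max(1,2\nu)$, with the stated property.*

1. *If $l=1$, $v\ge0$ is a given constant and $\nu=\mu+v$, then $\int F_1\le Q(\nu)$.*
2. *If $l\ge2$ and $\nu=\mu$, then $\int(F_l-\alpha_{l-1}v)\le Q(\nu)$ for every bounded nondecreasing function $v\ge0$.*

*Proof.* Write $b=\mu\alpha_l$ and $\phi(v)=\log(1+\gamma v)+bv/(1+\gamma v)$. Thus $F_l=\phi(v)-(1-\chi)\log(1+\gamma v)$.

*Part 1.* Take $\gamma=(b-1/v)_+$, or $\gamma=0$ if $v=0$. Put $p=\sqrt{\mu v}\le\nu/2$. Then $\phi(v)=\psi(\alpha_1p^2)$, and $\gamma$ vanishes for $\tau\ge\max(1,p/2)$. For $\Lambda\le\tau\le p/4$, we have $1+\gamma v=p^2/(4\tau^2)\ge4$. Hence

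$$\int F_1\le2p-\tfrac12(p/4-\Lambda)_+=Q(2p)\le Q(\nu).$$

*Part 2.* Write $a=\alpha_{l-1}$. The ratio $b/a$ is nonincreasing and tends to zero. If $b\le a$ everywhere, then $\mu\le1$, and $\gamma=0$ works. Otherwise there is $\tau_0\in(0,\infty)$ with $b\ge a$ before $\tau_0$ and $b\le a$ after it. If $\mu<1$ and $\int b\le\int a$, then $\gamma=0$ works again, because

$$\int(b-a)v\le v(\tau_0)\int(b-a)\le0.$$

In the remaining cases, choose $s>0$ such that

$$w=\min(b,1/s)-\min(a,1/s)\quad\text{satisfies}\quad\int w=0.$$

For $\mu\ge1$, take $s=\mu^l$, which works by Lemma 9(2). For $\mu<1$, the integral is continuous in $s$, positive for small $s$, and nonpositive at $s=1$, so it has a zero. Note that $w\ge0$ before $\tau_0$ and $w\le0$ after it.

We claim that $b\ge a$ wherever $a>1/s$. If this failed at some $\tau$, every point with $b\ge a$ would lie to the left of $\tau$ and would have $w=0$. Then $w\le0$ everywhere. Since $w<0$ for large arguments, this contradicts $\int w=0$.

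Now set $\hat a=\max(a,1/s)$ and

$$\gamma=(b-\hat a)_+=\min\{a(b/a-1)_+,\ (b-1/s)_+\}.$$

This function is nonincreasing. It vanishes for $\tau\ge\max(1,2\mu)$, since there $b/a=r_l\mu/\tau\le1$.

At each $\tau$, the function $\phi$ is concave, with $\phi(1/\hat a)=\psi(b/\hat a)$ and $\phi'(1/\hat a)=\min(b,\hat a)$. Its tangent line at $1/\hat a$ gives

$$\phi(v)-av\ \le\ \psi(bs)-\psi(as)+w\,(v-s). \tag{7}$$

Indeed, this is immediate where $a\le1/s$. Where $a>1/s$, the claim shows that $w=0$, and that both the tangent bound and the right side of (7) equal $\log(b/a)$.

Since $v$ is nondecreasing and $\int w=0$, we have $\int w(v-s)=\int w(v-v(\tau_0))\le0$. By Lemma 9(3), the right side of (7) has integral at most $\mu$. This finishes the proof if $\mu\le4\Lambda$.

If $\mu>4\Lambda$, consider $\tau\in[\Lambda,\mu/4]$. There $\hat a=a$ and $1+\gamma/a=b/a\ge4$. Put $y=(1+\gamma v)/(1+\gamma/a)$. The logarithmic term of $\phi$ alone leaves a slack of $y-1-\log y$ in (7). Passing from $\phi$ to $F_l$ adds the slack $\frac12\log(1+\gamma v)\ge\frac12\log(4y)$. The sum is at least

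$$y-1-\tfrac12\log y+\log2\ \ge\ \tfrac32\log2-\tfrac12\ >\ \tfrac12.$$

Therefore $\int(F_l-av)\le\mu-\frac12(\mu/4-\Lambda)\le Q(\mu)$. ∎

We also need a fact about linear networks.

**Lemma 11.** *Let $t=\mathbb Et+US\tilde t$ as in Section 3, with the nonzero eigenvalues of $\Sigma$ at least $1/K$. Write $h_0=\mathbb Eh_0+V_0\tilde t+\zeta$, with $\zeta$ uncorrelated with $\tilde t$. For any matrices $V_1,\dots,V_L$ with product $V=V_L\cdots V_1$,*

$$\mathbb E|h_0|^2+\sum_{l=1}^L\|V_l\|_F^2\ \ge\ R^*+\operatorname{Var}\zeta-(L+1)\sqrt{Kd\operatorname{Var}(t-Vh_0)}.$$

*Proof.* Let $u_i$ and $v_i$ be the ordered singular values of $VV_0$ and $US$, and put $q=2/(L+1)$. We have $\mathbb E|h_0|^2\ge\|V_0\|_F^2+\operatorname{Var}\zeta$. The standard bound for linear networks [5] states that

$$\sum_{l=0}^L\|V_l\|_F^2\ge(L+1)\sum_iu_i^q.$$

Mirsky's inequality [2] gives

$$\sum_i(u_i-v_i)^2\le\|VV_0-US\|_F^2\le\operatorname{Var}(t-Vh_0).$$

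Finally, $u_i^q\ge v_i^q-v_i^{q-1}|u_i-v_i|$ and $v_i^{q-1}\le\sqrt K$. Sum over $i\le d$ and apply Cauchy–Schwarz. ∎

### A.2 Proofs for Section 4

*Proof of Theorem 1.* Let $s_1,\dots,s_d\ge1/K$ be the nonzero eigenvalues of $\Sigma$, and take $\Lambda=2\max(1,\|\Sigma\|)$. Couple $T$ with $h_0$ so that $\mathbb E|f-T|^2=\omega^2$. We write $\operatorname{mmse}(w|O)=\mathbb E|w-\mathbb E[w|O]|^2$, and $\mathrm I$ for mutual information in nats.

*Step 1: observations.* For each $l$, choose an orthonormal eigenbasis of $W_l^\top W_l$, with eigenvalues $\mu_{l,i}\ge0$. Let $\xi_{l,i}$ be the coordinates of $h_{l-1}$ in this basis. Put $\nu_{1,i}=\mu_{1,i}+\operatorname{Var}\xi_{1,i}$, and $\nu_{l,i}=\mu_{l,i}$ for $l\ge2$. Then $\sum_{l,i}\nu_{l,i}\le R$. Let $M=\max_{l,i}\nu_{l,i}$.

Let $\gamma_{l,i}$ be given by Lemma 10, with $v=\operatorname{Var}\xi_{1,i}$ when $l=1$. For each $\tau$, define

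$$O_{l,i}=\sqrt{\gamma_{l,i}(\tau)}\,\xi_{l,i}+Z_{l,i},$$

where the $Z_{l,i}$ are standard Gaussians, independent of each other and of $(h_0,T)$. Let $O_{\le l}$ and $O_{<l}$ collect the observations with the indicated first index, and set $O=O_{\le L}$. Define

$$v_{l,i}(\tau)=\operatorname{mmse}(\xi_{l,i}|O_{<l}).$$

These functions are bounded, and $v_{1,i}=\operatorname{Var}\xi_{1,i}$. They are also nondecreasing. Indeed, the precisions are nonincreasing, so the observations at a larger $\tau$ can be simulated from those at a smaller $\tau$ by scaling and adding independent noise.

*Step 2: upper bound.* The Gaussian maximizes entropy at a given variance. Hence the differential entropy of $O_{l,i}$ given $O_{<l}$ is at most $\frac12\log(2\pi e(1+\gamma_{l,i}v_{l,i}))$. Data processing and the chain rule give

$$2\,\mathrm I(T;O)\le2\,\mathrm I(h_0;O)\le J:=\sum_{l,i}\log(1+\gamma_{l,i}v_{l,i}).$$

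Estimating $\xi_{l,i}-\mathbb E[\xi_{l,i}|O_{<l}]$ linearly from $O_{l,i}-\mathbb E[O_{l,i}|O_{<l}]$ gives

$$e_l:=\operatorname{mmse}(z_l|O_{\le l})=\sum_i\mu_{l,i}\operatorname{mmse}(\xi_{l,i}|O_{\le l})\le\sum_i\frac{\mu_{l,i}v_{l,i}}{1+\gamma_{l,i}v_{l,i}}.$$

For $l<L$, we can estimate $h_l$ by $\sigma_l(\mathbb E[z_l|O_{\le l}])$. Since $\sigma_l$ is 1-Lipschitz,

$$\delta_l:=e_l-\operatorname{mmse}(h_l|O_{\le l})=e_l-\sum_iv_{l+1,i}\ \ge\ 0.$$

Summing Lemma 10 over all $l$ and $i$ now yields

$$\int\Big(\chi J+\alpha_Le_L+\sum_{l<L}\alpha_l\delta_l\Big)\ \le\ R-\tfrac12(M/8-\Lambda)_+. \tag{8}$$

*Step 3: lower bound.* Let $T_i$ be the independent principal components of $T$, and let $u_i=\operatorname{mmse}(T_i|O)\le s_i$. The same entropy bound gives $2\,\mathrm I(T;O)\ge\sum_i\log(s_i/u_i)$. Since $\min_{0<u\le s}\{\log(s/u)+au\}=\psi(as)$, we obtain

$$J+a\operatorname{mmse}(T|O)\ge\sum_i\psi(as_i)\qquad\text{for every } a>0.$$

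Apply this with $a=\alpha_L/\chi$ and multiply by $\chi$. For $\tau\ge\Lambda$ we have $2\alpha_Ls_i\le1$, which is in the range where $\psi$ is linear. Hence, for all $\tau$,

$$\chi J+\alpha_L\operatorname{mmse}(T|O)\ge\sum_i\psi(\alpha_Ls_i).$$

The right side integrates to $R^*$ by Lemma 9(2). By the triangle inequality, $\sqrt{\operatorname{mmse}(T|O)}\le\sqrt{e_L}+\omega$, so $e_L\ge\operatorname{mmse}(T|O)-2\omega\sqrt{\operatorname{tr}\Sigma}$. Together with (8), this gives

$$\sum_{l<L}\int\alpha_l\delta_l+\tfrac12(M/8-\Lambda)_+\ \le\ \Delta:=R-R^*+2\omega\sqrt{\operatorname{tr}\Sigma}\int\alpha_L. \tag{9}$$

In particular $\Delta\ge0$. This proves the first bound in (2), and shows that $R\ge R^*$ when $\omega=0$.

*Step 4: the second bound in (2).* Project the output orthogonally onto the affine span of $T$. This increases neither $R$ nor $\mathbb E|f-T|^2$. The residual $T-f$ now has a covariance of rank at most $d$ and trace at most $\omega^2$. By concavity, its reference network costs at most $(L+1)d(\omega^2/d)^{1/(L+1)}$. Run the two networks side by side and add their outputs in the last layer. The costs add and the output is exactly $T$, so the total cost is at least $R^*$.

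*Step 5: equality.* For $\tau\ge\max(1,2M)$, all precisions vanish, so

$$\delta_l(\tau)=\operatorname{Var}z_l-\operatorname{Var}h_l. \tag{10}$$

If $\omega=0$ and $R=R^*$, then (9) and (10) give $\operatorname{Var}h_l=\operatorname{Var}z_l$. Variance is half the mean squared distance between independent copies, so $\sigma_l$ preserves all distances on the support of $z_l$. It therefore agrees there with an affine map whose linear part $\Theta_l$ has norm at most one. Apply Lemma 11 with $t=f$, with $V_l=\Theta_lW_l$ for $l<L$, and with $V_L=W_L$. It gives $\zeta=0$. Thus $h_0$, and then every $h_l$, is an affine function of $f$. ∎

*Proof of Theorem 2.* Here $\omega\le2\varepsilon\sqrt d$, so $\Delta\le C\varepsilon d$ in (9). If $\varepsilon d\le K$, then (9) gives $M\le8\Lambda+16\Delta\le C$. If the network is $K$-bounded, then $M\le2K$. In both cases $\|W_l\|^2\le M\le C$, and (9) and (10) give

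$$\operatorname{Var}z_l-\operatorname{Var}h_l\le C\varepsilon d.$$

For $q\in[-\frac12,1]$, we have $(1-q)^2\le3(1-q^2)$. Apply this to the difference quotients of the activation between two independent copies of $z_l$. We obtain

$$\operatorname{Var}(h_l-z_l)\le3(\operatorname{Var}z_l-\operatorname{Var}h_l)\le C\varepsilon d.$$

So each layer is affine up to a small error. Propagating these errors through the bounded matrices $W_l$, and using $\mathbb E|f-t|^2\le\varepsilon d$, gives

$$\operatorname{Var}(h_l-W_l\cdots W_1h_0)\le C\varepsilon d,\qquad \operatorname{Var}(t-A_lh_l)\le C\varepsilon d.$$

Lemma 11 with $V_l=W_l$ then gives $\operatorname{Var}\zeta\le C\sqrt\varepsilon\,d$. The remaining claim follows with $B_l=W_l\cdots W_1V_0S^{-1}U^\top$. ∎

### A.3 Proofs for Section 5

*Proof of Lemma 3.* After whitening, which changes the constants by factors depending on $K$, we may assume that $t\in\mathbb R^d$ has mean zero and identity covariance. We may also assume $\beta\le1$, since $\mathcal W(t,T)^2\le2d$.

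Let $x^{(j)}$ be $x$ with coordinate $j$ resampled. Put $\eta_j=t(x^{(j)})-t(x)$, and let $\mathbb E'$ average over the resampled coordinates. Define

$$\xi_j=\sum_{\max I=j}t_I=-\mathbb E[\eta_j|x_1,\dots,x_j],\qquad \Gamma=-\sum_j\xi_j\,\mathbb E'\eta_j^\top,\qquad H=\sum_j\mathbb E'\eta_j\eta_j^\top.$$

Then $t=\sum_j\xi_j$, $\sum_j\mathbb E|\xi_j|^2=d$, and $|\xi_j|,|\eta_j|\le\beta$. Orthogonality and (1) give

$$\mathbb E\Gamma=I_d,\qquad \mathbb EH=2\sum_I|I|\,\mathbb E\,t_It_I^\top\preceq2(D+1)I_d.$$

The $j$th summand of $\Gamma$ or $H$ depends only on $x_j$ and its neighbors. It is therefore independent of all but at most $(D+1)^2$ of the summands. Consequently,

$$\mathbb E\|\Gamma-I_d\|_F^2\le C\beta^2d,\qquad \mathbb E\|H\|_F^2\le Cd. \tag{11}$$

Fix $u\ge\beta^2$, and let $Y=t+\sqrt uZ$, where $Z$ is an independent standard Gaussian vector. Write

$$\exp\Big(\frac{\langle\eta_j,Z\rangle}{\sqrt u}-\frac{|\eta_j|^2}{2u}\Big)=1+\frac{\langle\eta_j,Z\rangle}{\sqrt u}+G_j,\qquad \Xi=\sum_j\xi_j\,\mathbb E'G_j.$$

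The vector $Y+\eta_j$ does not depend on $x_j$, while $\xi_j$ has mean zero in $x_j$. Thus $\mathbb E[\xi_j\varphi(Y+\eta_j)]=0$ for every bounded measurable $\varphi$. Shifting $Y$ by $\eta_j$ amounts to weighting by the exponential above. Summing over $j$ gives

$$\mathbb E\big[t-\Gamma Z/\sqrt u+\Xi\ \big|\ Y\big]=0.$$

For two shifts $\eta,\tilde\eta$, the average over $Z$ of the product of the corresponding remainders $G,\tilde G$ is $e^r-1-r$, where $r=\langle\eta,\tilde\eta\rangle/u$. This lies in $[0,r^2]$ because $|r|\le1$. Expanding $|\Xi|^2$, with independent resamplings in its two factors, gives $\mathbb E|\Xi|^2\le\beta^2u^{-2}\,\mathbb E\|H\|_F^2$. By (11),

$$\mathcal I(u):=\frac1{1+u}\,\mathbb E\big|\mathbb E[t-Z/\sqrt u\mid Y]\big|^2\le\frac{C\beta^2d}{u^2}.$$

The law of $Y/\sqrt{1+u}$ is the Ornstein–Uhlenbeck evolution of the law of $t$ at time $\frac12\log(1+u)$. Its Fisher information relative to the standard Gaussian is $\mathcal I(u)$. By [18, Lemma 2], the speed of this evolution in the metric $\mathcal W$ is at most the square root of the relative Fisher information. At $u=\beta^2$, the given coupling shows that the distance from $t$ is at most $\beta\sqrt d$. Therefore

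$$\mathcal W(t,T)\le\beta\sqrt d+\int_{\beta^2}^\infty\frac{\sqrt{\mathcal I(u)}}{2(1+u)}\,du\le C\sqrt d\,\beta\log(2+1/\beta).\qquad∎$$

*Proof of Theorem 4.* The ReLU imitation of the reference network is feasible in both settings and has objective $\lambda R^*$. Consider any feasible network with objective at most $\lambda(R^*+\varepsilon d)$. It has $R\le R^*+\varepsilon d$, and its mean KL divergence is $O(\lambda)$.

Compose the last layer with the orthogonal projection onto centered vectors. This preserves the hidden layers and the predicted distribution, and does not increase the weight norms. Since $\mathcal X$ is finite and $P>0$, the output now tends to $t$ as $\lambda\to0$, uniformly over all such networks. In particular, $\mathbb E|f-t|^2\le\varepsilon^2d$ for small $\lambda$.

If $\varepsilon$ exceeds a small constant depending on $L,K,D$, the claims hold with $A_l=B_l=0$. Otherwise, Lemma 3 allows us to apply Theorem 2, after enlarging $\varepsilon$ and $K$ by constant factors. Since $\operatorname{Var}t\ge d/K$, this gives (5). Together with $\|A_l\|\le C$, inequality (5) implies $\operatorname{Var}h_l\ge d/C$, so Theorem 2 also gives the second inequality in (4). The first follows from (1), since $h_l$ and $h_l-B_lt$ have the same forbidden components. ∎

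*Proof of Proposition 5.* Part 1 follows from the second bound in (2) and from Lemma 3 with $D=0$ and $K=1$.

*Part 2.* Divide the coordinates of $\tilde t$ into $\lceil d/g\rceil\le2d/g$ groups of size at most $g$. One group takes $N\le(m+1)^g$ values $v_0,\dots,v_{N-1}$, each of norm at most $\sqrt{gm}$.

Encode the value $v_n$ by the scalar $h_0=n$. Pass it through $L-2$ layers with one neuron of weight one. Decode it in the last two layers as

$$v_0+\sum_{j=0}^{N-2}w_j(n-j)_+,\qquad w_0=v_1-v_0,\quad w_j=v_{j+1}-2v_j+v_{j-1}\ \ (j\ge1).$$

The product of the $L+1$ terms in the cost is at most

$$N^2\cdot N\cdot16gmN\le(m+1)^{9g}\le2^{L+1}.$$

By homogeneity of the ReLU, we can rescale the layers and biases so that each term equals their geometric mean, which is at most two. Run the networks for the groups side by side, and multiply the last matrix by $U$. The cost is at most $2(L+1)\cdot2d/g=4R^*/g$. The network is 2-bounded because the groups are independent and use disjoint neurons.

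*Part 3.* We show that a neuron with nearly additive input and output must act nearly linearly. For a function $w$ on the cube, write $w=w^{(0)}+w^{(1)}+w^{(2)}$ for its parts of order zero, one, and at least two. Put $\hat w=w^{(0)}+w^{(1)}$, and let $\|\cdot\|_p$ be the $L^p$ norm. Affine functions on the cube satisfy $\|w\|_4^4\le3\|w\|_2^4$, and hence $\|w\|_1\ge\|w\|_2/\sqrt3$.

First let $z\ne0$ be affine. Put $p=z_+$, $q=p-z$, and $e=p^{(2)}=q^{(2)}$. Since $pq=0$,

$$\hat p\hat q=-e\hat q-ep.$$

The first-order part of the left side is

$$p^{(0)}q^{(1)}+q^{(0)}p^{(1)}=\|z\|_1\,(p^{(1)}-\theta z^{(1)}),\qquad \theta=p^{(0)}/\|z\|_1\in[0,1].$$

By Hölder's inequality, the inner product of $e\hat q+ep$ with a linear function of unit norm is at most $2\sqrt3\,\|e\|_2\|z\|_2$ in absolute value. Thus $\|p^{(1)}-\theta z^{(1)}\|_2\le6\|e\|_2$, and $\operatorname{Var}(z_+-\theta z)^{1/2}\le7\|e\|_2$. This last bound is trivial for $z=0$.

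For general $z$ and $h=z_+$, apply this bound to $\hat z$. Both $u\mapsto u_+$ and $u\mapsto u_+-\theta u$ are 1-Lipschitz, so

$$\operatorname{Var}(h-\theta z)^{1/2}\le8\big(\|h^{(2)}\|_2+\|z^{(2)}\|_2\big).$$

Now let $N_l=\sum_{|I|\ge2}\mathbb E|h_{l,I}|^2$. Summing over neurons gives diagonal matrices $\Theta_l$, with entries in $[0,1]$, such that

$$\operatorname{Var}(h_l-\Theta_lz_l)\le128(N_l+KN_{l-1}).$$

Take $V_l=\Theta_lW_l$ for $l<L$, and $V_L=W_L$. Then $\operatorname{Var}(f-V_L\cdots V_1h_0)\le C\sum_lN_l$, and Lemma 11 gives

$$R\ge R^*-C\sqrt{d\Big(\mathbb E|f-t|^2+\sum_lN_l\Big)}.$$

If $R\le\frac45R^*$ and $c$ is small, some layer must therefore have $N_l\ge d/C$. Since $\operatorname{Var}h_l\le K^lR\le Cd$, the claim follows. ∎
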